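# Designing Transportable Experiments for an Unknown Target: A Distribution-Free Information Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing importance-weighted covariates makes an experiment precise for one target population. We ask how much balance a single experiment can hold, and what is lost when the target is named only after treatment is assigned. For i.i.d. units and any symmetric, covariate-based design with two equal arms, we prove
$$\sum_j (t_j-1-\log t_j)\le CL .$$
Here the $t_j$ are the factors by which the design multiplies the mean squared imbalances of uncorrelated covariate functions, $L$ is its Kullback–Leibler divergence from complete randomization, and $C$ is universal. The inequality needs only finite second moments, holds at every sample size and dimension, and is sharp up to $C$.

We use it to find the exact asymptotic cost of an unknown target for the importance-weighted estimator. Take $d$ Gaussian covariates, a mean shift of length $r$ in an unknown direction, and linear outcomes whose coefficient direction is averaged uniformly. If $d^s\ll n\ll d^{s+1}$ for an integer $s\ge1$, the best design leaves a limiting fraction $\mathbb P(\mathrm{Poisson}(r^2)\ge s)$ of the variance due to imbalance. With a known target the fraction tends to zero.

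## 1 Introduction

The population that an experiment ends up informing is often chosen after the experiment is over. A clinical trial is reweighted to each health system that considers the drug. An online test is reweighted to each market where the feature may launch. Treatment is assigned once, and that assignment has to serve all of these analyses.

Phan et al. (2021) showed that a known target should change the assignment. Their Target Balance criterion rerandomizes until the importance-weighted covariates are balanced. It is natural to hope that a stricter criterion, or a better algorithm, could balance for all plausible targets at once. Deciding this requires a limit on what *any* design can do.

The usual theory of rerandomization does not provide such a limit. It rests on a normal approximation, which can fail with heavy-tailed weights, many balanced functions or very small acceptance probabilities. All three occur when there are many targets. We show that the limit predicted by the normal approximation nevertheless always holds for i.i.d. units, up to a constant factor in the information that the design uses.

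**Contributions.** All results concern i.i.d. units, symmetric designs with two equal arms, and the importance-weighted estimator.

- In Section 5.2 we prove the information inequality (Theorem 1) and show that it is sharp up to its constant (Proposition 1). It limits every balance criterion at every acceptance probability, assuming only finite second moments (Corollary 1).
- In Section 5.3 we treat an arbitrary distribution of targets. A design with information $L$ can appreciably balance only $O(L)$ principal components of that distribution. Under a fourth-moment condition, averaging Target Balance over the targets balances $k$ components once $k\ll\min\{n,\log(1/p)\}$, where $p$ is the acceptance probability (Theorem 2).
- In Section 5.4 we compute the limiting minimax imbalance for Gaussian mean shifts and linear outcomes (Theorem 3). For a known target, $n\gg d$ units suffice to remove the imbalance. For an unknown direction of shift, no sample size polynomial in $d$ suffices.

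## 2 Problem Setting

Unit $i$ has covariates $X_i$ and potential outcomes $Y_i^0,Y_i^1$. The $n$ units are i.i.d. from the source population, $n$ is even, and $\mathbf X=(X_1,\dots,X_n)$. Expectations refer to the source unless marked $T$. We write $Z_i=1$ for treatment, $Z_i=-1$ for control, and $Y_i^*$ for the observed outcome. The letter $C$ denotes universal constants that may change between lines, and $a\ll b$ means $a/b\to0$.

The estimand is $\tau^T=\mathbb E^T[Y^1-Y^0]$. Every target that we consider satisfies the following.

**Assumption 1.** The law of $(Y^0,Y^1)$ given $X$ is the same in the source and the target.

**Assumption 2.** The density ratio $W=p_T(X)/p_S(X)$ exists, and $\mathbb E[(WY^a)^2]<\infty$ for $a=0,1$.

**Assumption 3.** $W$ is known at the time of analysis.

Phan et al. also use $W$ when assigning treatment, whereas our designer may not know it. The estimator is theirs:
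$$\hat\tau^T=\frac2n\sum_{i=1}^n Z_iW_iY_i^* .$$

**Definition 1 (Design and information).** A *design* is a conditional law of $\mathbf Z$ given $\mathbf X$ that is supported on $\sum_iZ_i=0$ and invariant under $\mathbf Z\mapsto-\mathbf Z$. Given $\mathbf X$, the assignment is independent of the potential outcomes. *Complete randomization* (CR) is the uniform law on these assignments. The *information* of a design is
$$L=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\mathbf Z\mid\mathbf X)\,\|\,\mathrm{CR}\big).$$

Every design has $L\le n\log2$. This includes matched pairs and exact minimization of any symmetric imbalance measure. Rerandomization that accepts with probability at least $p$ on every sample has $L\le\log(1/p)$.

The *imbalance* of a square-integrable function $g$ is
$$\mathcal B(g)=\frac1n\,\mathbb E\Big(\sum_{i=1}^nZ_ig(X_i)\Big)^2 .$$
It is unchanged by adding a constant to $g$, and it equals $\operatorname{var}g(X)$ under CR. The function that matters for a given target is
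$$g(x)=W(x)\,\mathbb E[\bar Y\mid X=x],\qquad \bar Y=(Y^1+Y^0)/2. \tag{1}$$

## 3 Designing for an Uncertain Target

Let $\theta$ index a target together with an outcome model, and let $g_\theta$ be the corresponding function (1). Describe the plausible values of $\theta$ by a distribution $\Pi$.

**Definition 2 (Averaged Target Balance).** Let
$$M_\Pi(\mathbf x,\mathbf z)=\frac1n\,\mathbb E_{\theta\sim\Pi}\Big(\sum_i z_ig_\theta(x_i)\Big)^2 .$$
Given $p\in(0,1]$, accept the assignments whose $M_\Pi$ is below a threshold, and accept those at the threshold with a common probability. Choose both so that a CR draw is accepted with probability $p$, given $\mathbf x$.

The procedure is:

1. Draw $\mathbf Z$ by complete randomization.
2. If it is rejected, draw again.
3. Run the experiment, and reweight to each target when it is named.

For one target and linear outcomes with a uniformly distributed coefficient direction, this is the Alternate Target Balance of Phan et al. In that case the functions $W(x)\beta^\top x$ span $d$ dimensions. When $W$ is also uncertain, they can span infinitely many, even though the outcomes remain linear.

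## 4 Related Work

**Generalization.** Assumption 1 is the S-admissibility condition of Pearl and Bareinboim (2011). Stuart et al. (2011) develop weighting estimators for it, and Phan et al. (2021) bring the weights into the design. Dang et al. (2026) allocate sample sizes across groups when the target's group composition is uncertain. We study the dependence between assignments that creates covariate balance.

**Experimental design.** Morgan and Rubin (2012) and Li et al. (2018) compute the variance reduction of Mahalanobis rerandomization under exact or asymptotic normality. Wang and Li (2022) show that the ratio of $\log(1/p)$ to the dimension governs this reduction, provided the error of the normal approximation is small relative to $p$. Quadratic criteria like Definition 2 are studied by Kallus (2018), Schindl and Branson (2024) and Liu et al. (2025), so its form is not new. Harshaw et al. (2024) give an efficient design with finite-sample upper bounds.

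The closest lower bounds are those of Cytrynbaum (2026). They cover all designs, for Hölder and Sobolev classes and covariate densities bounded above and below. Theorem 1 covers arbitrary square-integrable functions and arbitrary covariate laws, and it applies at every level of information between complete randomization and full optimization.

**Discrepancy and approximation.** Karmarkar et al. (1986) and Turner et al. (2020) find the smallest achievable imbalance for variables with regular densities and for Gaussian vectors. Lovász et al. (1986) use binary rounding to bound hereditary discrepancy by determinants, and Larsen (2019) gives a Euclidean version. Those bounds concern the worst subset of a given set of vectors. Our key lemma applies their rounding idea to random subsets and tracks its entropy. Polynomial thresholds like those in Theorem 3 appear in the study of kernel regression by Ghorbani et al. (2021).

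## 5 Analysis

We first reduce the variance to $\mathcal B$, then bound $\mathcal B$ for all designs, and then apply the bound to families of targets. Proofs are in the supplement.

### 5.1 Expectation and Variance

The following decomposition is standard; compare Phan et al. (2021) and Cytrynbaum (2026).

**Lemma 1.** *Under every design, $\mathbb E\hat\tau^T=\tau^T$. With $g$ as in (1),*
$$n\operatorname{var}(\hat\tau^T)=\operatorname{var}\big(W(Y^1-Y^0)\big)+4\,\mathbb E\big[W^2\operatorname{var}(\bar Y\mid X)\big]+4\mathcal B(g).$$

Thus the design enters only through $\mathcal B(g)$.

### 5.2 A Finite Sample Size Limit on Variance Reduction

Let $\psi(t)=t-1-\log t$, with $\psi(0)=\infty$.

**Theorem 1.** *Let $\mathbf g=(g_1,\dots,g_k)^\top$ have mean zero and identity covariance under the source. For a design with information $L$, let $t_1,\dots,t_k$ be the eigenvalues of*
$$\Gamma=\operatorname{Cov}\Big(n^{-1/2}\sum_iZ_i\,\mathbf g(X_i)\Big),$$
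*where the covariance is over both $\mathbf X$ and $\mathbf Z$. Then*
$$\sum_{j=1}^k\psi(\mathcal B(g_j))\le\sum_{j=1}^k\psi(t_j)\le CL .$$
*The constant does not depend on $n$, $k$, $\mathbf g$, the source distribution or the design.*

The middle expression is $2\,\mathrm{KL}(N(0,\Gamma)\|N(0,I))$. If the imbalance vector were exactly Gaussian under CR, the bound with $C=2$ would follow from data processing and the maximum entropy property of Gaussians. Theorem 1 removes the need for normality.

The theorem has three kinds of consequence.

- At most $CL/\varepsilon^2$ uncorrelated functions can have their imbalance changed by a fraction $\varepsilon\le1$ or more.
- At most $CL/\log R$ can have it divided by $R\ge2$ or more.
- At most $CL/R$ can have it multiplied by $R\ge2$ or more.

Averaging over the sample is essential. Suppose $4$ divides $n$ and the realized values $g(x_i)$ are $+1$ and $-1$ equally often. Exact balance then has finite information and zero conditional variance, so the conditional version of the theorem is false.

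The proof therefore uses the sampling. View the sample as a random half of a larger pool, and label each pool member $+1$, $-1$ or $0$ according to whether it is treated, a control or unsampled. The designer controls the signs but cannot control the labels modulo 2. Taking independent copies of the label vector as binary digits then produces a random vector with a bounded density. We show that this smoothing preserves correlations and multiplies information by at most a constant.

The function $\psi$ cannot be improved beyond a constant factor.

**Proposition 1.** *Fix the source, $\mathbf g$ as in Theorem 1, and a positive definite matrix $\Gamma_0$. There are rerandomization designs for which, as $n\to\infty$,*
$$\Gamma\to\Gamma_0\qquad\text{and}\qquad 2L\to\operatorname{tr}\psi(\Gamma_0).$$

Phan et al. ask for criteria that make the largest eigenvalue of the weighted imbalance covariance small. After averaging over samples and normalizing by CR, we obtain a floor for all criteria.

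**Corollary 1.** *Suppose $WX\in\mathbb R^d$ has a finite, nonsingular covariance. Every design satisfies*
$$\max_{\beta\ne0}\frac{\mathcal B(W\beta^\top X)}{\operatorname{var}(W\beta^\top X)}\ \ge\ \max\Big\{1-C\sqrt{L/d},\ e^{-1-CL/d}\Big\}.$$
*In particular, the ratio is always at least $e^{-1-Cn/d}$. For rerandomization with acceptance probability at least $p$, it is at least $e^{-1}p^{C/d}$.*

For comparison, the Gaussian variance factor of Morgan and Rubin (2012) is of order $p^{2/d}$ as $p\to0$. No source distribution, weights or criterion can improve that exponent by more than a constant factor.

### 5.3 Finite Sample Size Variance for a Family of Targets

Define $\varphi(x)\in L^2(\Pi)$ by $\varphi(x)(\theta)=g_\theta(x)-\mathbb Eg_\theta(X)$, and assume $\mathbb E\|\varphi(X)\|^2<\infty$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $\varphi(X)$. Put
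$$\Lambda_k=\sum_{j>k}\lambda_j,\qquad \mathcal B_\Pi=\mathbb E_{\theta\sim\Pi}\,\mathcal B(g_\theta).$$
Complete randomization has $\mathcal B_\Pi=\Lambda_0$.

**Theorem 2.** *Let $k\ge1$.*

*(a) Every design with information $L$ satisfies*
$$\mathcal B_\Pi\ge\big(1-C\sqrt{L/k}\big)\Lambda_k .$$

*(b) Suppose $\kappa^2=\mathbb E\|\varphi(X)\|^4<\infty$ and $m=\min\{n/2,\lfloor\log_2(1/p)\rfloor\}\ge1$. For every $\eta\in(0,1]$, Averaged Target Balance satisfies*
$$\mathcal B_\Pi\le(1+\eta)\Lambda_k+4\kappa\sqrt{\frac{k}{\eta m}} .$$

The two parts meet at $k$ of order $\min\{n,\log(1/p)\}$. This is the number of principal components that one experiment can balance, and all targets must share them.

### 5.4 The Asymptotic Cost of an Unknown Target

We use a centered version of the Gaussian model in the simulations of Phan et al. The source is $N(0,I_d)$. The target is $N(\delta,I_d)$, where $\|\delta\|=r$ and $r>0$ is fixed, so
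$$W_\delta(x)=\exp(\delta^\top x-\|\delta\|^2/2).$$
Outcomes satisfy $\mathbb E[\bar Y\mid X]=\beta^\top X$. As in their finite-sample analysis, we average over $\beta$ uniform on the unit sphere. The fraction of the CR imbalance that a design leaves for target $\delta$ is
$$F(\delta)=\frac{\mathbb E_\beta\,\mathcal B(W_\delta\,\beta^\top X)}{\mathbb E_\beta\operatorname{var}(W_\delta\,\beta^\top X)} .$$
Let $\mathcal D_p$ be the set of designs with $L\le\log(1/p)$. It contains all designs when $p\le2^{-n}$.

**Theorem 3.** *In this model, let $d\to\infty$, with $n$ and $p$ depending on $d$, and put $\ell=\min\{n,\log(1/p)\}$.*

*(a) Known target. If $\ell\gg d$, then $\sup_\delta\inf_{\mathcal D_p}F(\delta)\to0$.*

*(b) Unknown target. If $d^s\ll\ell\ll d^{s+1}$ for a fixed integer $s\ge1$, then*
$$\inf_{\mathcal D_p}\ \sup_{\|\delta\|=r}F(\delta)\ \longrightarrow\ \mathbb P\big(\mathrm{Poisson}(r^2)\ge s\big).$$
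*Averaged Target Balance, with $\delta$ and $\beta$ independent and uniform on their spheres, attains this limit.*

*(c) The minimax fraction $\inf_{\mathcal D_p}\sup_\delta F(\delta)$ tends to zero if and only if $\log\ell/\log d\to\infty$.*

For example, take $r=1$ and allow all designs. If $d\ll n\ll d^2$, a designer who knows the target can remove essentially all of the imbalance. One who does not must leave about 63% of it for some target. The figure is about 26% if $d^2\ll n\ll d^3$, and about 8% if $d^3\ll n\ll d^4$.

## 6 Conclusion

For i.i.d. units in two equal arms, the balance that a design can create is limited by its divergence from complete randomization. Up to a constant, the limit is the Gaussian one for every source distribution. In the Gaussian shift model, this makes advance knowledge of the target the difference between a nearly linear and a superpolynomial sample size for removing imbalance.

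These conclusions concern the importance-weighted estimator and do not restrict estimators that also fit an outcome model. The upper bounds are statistical, since direct rerandomization takes $1/p$ draws on average. Our constant in Theorem 1 is large, and its best value remains open.

---

# Supplement

Sections A to D contain the proofs for Sections 5.1 to 5.4. We write $v^{\otimes2}=vv^\top$.

## A Proofs of Section 5.1

**Proof of Lemma 1.** We have
$$\hat\tau^T=\frac1n\sum_iW_i(Y_i^1-Y_i^0)+\frac2n\sum_iZ_iW_i\bar Y_i .$$
The first term has mean $\tau^T$ by Assumptions 1 and 2. By symmetry of the design, the second has mean zero given all covariates and potential outcomes. The two terms are therefore uncorrelated.

Write $W_i\bar Y_i=g(X_i)+e_i$. Given $(\mathbf X,\mathbf Z)$, the $e_i$ are independent and centered, with variances $W_i^2\operatorname{var}(\bar Y_i\mid X_i)$. Expanding the square gives the formula. ∎

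## B Proofs of Section 5.2

Lemmas B.1 and B.2 control small eigenvalues, and Lemma B.3 controls the others. Lemma B.4 converts a design into the form that these lemmas require.

Let $\mu_1$ give probabilities $\frac14,\frac12,\frac14$ to $-1,0,1$, and let $\mu_2=\mu_1*\mu_1$. For $b\in\{1,2\}$, call a random vector $\xi\in\mathbb Z^N$ **$b$-regular** if each coordinate has law $\mu_b$ and $\xi\bmod2$ is uniform on $\{0,1\}^N$. Put
$$D(\xi)=\mathrm{KL}(\mathrm{law}(\xi)\,\|\,\mu_b^{\otimes N}).$$
We write $D(\xi\mid\mathbf X)$ for the same divergence computed given $\mathbf X$ and then averaged over $\mathbf X$.

**Lemma B.1.** *If $\xi$ is $b$-regular with correlation matrix $\Sigma$, then $-\log\det\Sigma\le C\,D(\xi)$. Moreover, every $m\times m$ principal minor of $\Sigma$ is at least $c_0^m$, for a universal $c_0>0$.*

**Proof.** *Step 1: smoothing.* Take independent copies $\xi^{(1)},\xi^{(2)},\dots$ and set
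$$U=\sum_{l\ge1}2^{-l}\xi^{(l)}\in[-b,b]^N .$$
Then $U$ has correlation matrix $\Sigma$, and each coordinate has variance $b/6$.

Any nonzero $a\in\mathbb Z^N$ can be written as $2^{l-1}a'$, where $a'\in\mathbb Z^N$ has an odd coordinate. The $l$-th factor of $\mathbb Ee^{2\pi i\langle a,U\rangle}$ is then $\mathbb E(-1)^{\langle a',\xi\rangle}=0$. Hence $U\bmod1$ is uniform on $[0,1)^N$, and $U$ has a density bounded by 1.

Construct $U^0$ in the same way from $\mu_b^{\otimes N}$. Its law is the product of the marginals of $U$. With $h$ denoting differential entropy,
$$J:=\mathrm{KL}(U\|U^0)=\sum_ih(U_i)-h(U)\le N\log(2b)<\infty .$$

*Step 2: $J\le16D(\xi)$.* Take $\xi$ independent of $U$, so that $\xi+U$ has the law of $2U$. The same identity holds for the product reference.

Split $U=q+f$ into integer and fractional parts. Almost surely $q_i\in\{-b,\dots,b-1\}$. Define three random laws:

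- $\alpha_i$ is the law of $\xi_i$ given $\xi_{<i}$;
- $\nu_i$ is the law of $q_i$ given $(f,q_{<i})$;
- $\nu_i^0$ is the law of $q_i$ given $f_i$ alone.

The fractional part is uniform for both $U$ and $U^0$. The chain rule therefore gives
$$D(\xi)=\sum_i\mathbb E\,\mathrm{KL}(\alpha_i\|\mu_b),\qquad J=\sum_i\mathbb E\,\mathrm{KL}(\nu_i\|\nu_i^0).$$
Scaling by 2 preserves divergence, so also
$$J=\mathbb E\,\mathrm{KL}\Big(\mathrm{law}(\xi+q\mid f)\,\Big\|\,\bigotimes_i\mu_b*\nu_i^0\Big)\le\sum_i\mathbb E\,\mathrm{KL}(\alpha_i*\nu_i\,\|\,\mu_b*\nu_i^0).$$
For the inequality, apply the chain rule and then use convexity to refine the conditioning from $(f,(\xi+q)_{<i})$ to $(f,\xi_{<i},q_{<i})$.

The law $\alpha_i$ has mean $\mu_b$ and is independent of $(\nu_i,\nu_i^0)$. The $i$-th term thus equals
$$\mathbb E\,\mathrm{KL}(\alpha_i*\nu_i\,\|\,\mu_b*\nu_i)+\mathbb E\,\mathrm{KL}(\mu_b*\nu_i\,\|\,\mu_b*\nu_i^0).$$
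The first summand is at most $\mathbb E\,\mathrm{KL}(\alpha_i\|\mu_b)$, by data processing.

For the second, adding a $\mu_b$ variable sends every input in $\{-b,\dots,b-1\}$ to $0$ with probability at least $1/16$. This channel is therefore a mixture of the constant channel, with weight $1/16$, and another channel. By convexity and data processing, it multiplies divergence by at most $15/16$. This is Doeblin's contraction bound; see Raginsky (2016).

Summing over $i$ gives $J\le D(\xi)+\frac{15}{16}J$. Since $J$ is finite, $J\le16D(\xi)$.

*Step 3: the determinant.* Let $I_i$ be the mutual information between $U_i$ and $U_{<i}$, so that $J=\sum_iI_i$. Let $s_ib/6$ be the residual variance in the linear regression of $U_i$ on $U_{<i}$. Then $\det\Sigma=\prod_is_i$.

Since $h(U_i)\ge0$ and $h(U_i\mid U_{<i})\le\frac12\log(2\pi e\,s_ib/6)$, we have
$$\log(1/s_i)\le2I_i+2 .$$
Since $|U_i|\le b$, Pinsker's inequality gives
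$$\frac b6(1-s_i)\le\operatorname{var}\mathbb E[U_i\mid U_{<i}]\le2b^2I_i,$$
so $1-s_i\le24I_i$.

If $s_i\ge\frac12$, then $\log(1/s_i)\le2(1-s_i)\le48I_i$. Otherwise $I_i\ge1/48$, and $\log(1/s_i)\le2I_i+2\le98I_i$. Hence $-\log\det\Sigma\le98J\le CD(\xi)$.

Finally, a subvector of length $m$ is $b$-regular and has divergence at most $m\log16$. Applying the first claim to it proves the second. ∎

The next lemma passes from a finite pool to the population. It requires no concentration of the sample covariance.

**Lemma B.2.** *Let $X_1,\dots,X_N$ be i.i.d., and let $\phi_i=\phi(X_i)\in\mathbb R^k$ be square-integrable with $\mathbb E\phi_i^{\otimes2}\succeq I/N$. Suppose $\xi$ is $b$-regular given $\mathbf X$. Then $M=\mathbb E(\sum_i\xi_i\phi_i)^{\otimes2}$ satisfies*
$$-\log\det M\le C\big(k+D(\xi\mid\mathbf X)\big).$$

**Proof.** Let $\Sigma$ be the correlation matrix of $\xi$ given $\mathbf X$, and put $\Delta=-\log\det\Sigma$. Lemma B.1 gives $\mathbb E\Delta\le CD(\xi\mid\mathbf X)$.

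Let $\Phi$ have rows $\phi_i^\top$. For $\varepsilon>0$ set
$$B=M+\varepsilon I,\qquad A=B+\Phi^\top\Phi,\qquad G=\Phi B^{-1}\Phi^\top .$$
Since $\operatorname{Cov}(\xi\mid\mathbf X)=\frac b2\Sigma$, we have $\mathbb E\operatorname{tr}(\Sigma G)=\frac2b\operatorname{tr}(B^{-1}M)\le2k$. Sylvester's determinant identity gives
$$-\log\det B=\log\det(I+G)+\log\det A^{-1}\le\log\det(I+G)+\operatorname{tr}A^{-1}. \tag{2}$$

For the first term, apply $\log\det Q\le\operatorname{tr}Q-N$ to $Q=\Sigma^{1/2}(I+G)\Sigma^{1/2}$. As $\operatorname{tr}\Sigma=N$,
$$\log\det(I+G)\le\operatorname{tr}(\Sigma G)+\Delta. \tag{3}$$

For the second term, put $h_i=\phi_i^\top(A-\phi_i^{\otimes2})^{-1}\phi_i$. The matrix being inverted is independent of $\phi_i$ and is at most $A$. Therefore
$$\mathbb E\sum_ih_i\ge\mathbb E\operatorname{tr}A^{-1}. \tag{4}$$
The Schur complement of $I+G$ at coordinate $i$ equals $1+h_i$. Thus $v^\top(I+G)v\ge v_i^2(1+h_i)$ for every vector $v$.

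Given $\mathbf X$, relabel the units so that $h_1\ge\dots\ge h_N$. Let $s_i$ be the squared diagonal entries of the Cholesky factor of $\Sigma$ in this order. Apply the preceding inequality to the $i$-th column of that factor and sum over $i$:
$$N+\operatorname{tr}(\Sigma G)\ge\sum_is_i(1+h_i).$$
We have $\sum_i(1-s_i)\le\sum_i\log(1/s_i)=\Delta$. Lemma B.1 gives $\prod_{i\le m}s_i\ge c_0^m$ for each $m$, so $\sum_{i\le m}s_i\ge c_0m$ by the arithmetic–geometric mean inequality. Summation by parts yields
$$c_0\sum_ih_i\le\sum_is_ih_i\le\operatorname{tr}(\Sigma G)+\Delta. \tag{5}$$
Take expectations in (2), apply (3)–(5), and let $\varepsilon\downarrow0$. ∎

The next proof uses the symmetrization and contraction methods of Ledoux and Talagrand (1991). Applying them to each half of a decoupled sum follows the approach to cut norms of Rudelson and Vershynin (2007).

**Lemma B.3.** *In the setting of Lemma B.2, suppose $b=1$ and $\mathbb E\phi_i^{\otimes2}=I/N$. For every symmetric $H$ with $\|H\|_{\rm op}\le1$,*
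$$\mathbb E\sum_{i\ne j}\xi_i\xi_j\,\phi_i^\top H\phi_j\le4D(\xi\mid\mathbf X)+20\|H\|_F^2 .$$

**Proof.** The log moment generating function of $\mu_1$ is $\chi(x)=2\log\cosh(x/2)$. It is 1-Lipschitz, and $0\le\chi(x)\le x^2/4$.

*Step 1: a comparison.* Let $\nu$ be a fixed law on $\mathbb R^k$ that is either finitely supported or Gaussian with covariance at most $I/2$. For $K\subseteq\{1,\dots,N\}$, let $v_K=\sum_{i\in K}\epsilon_i\phi_i$, with independent fair signs $\epsilon_i$. We claim that
$$\mathbb E\log\int e^{\sum_{i\in K}\chi(\langle u,\phi_i\rangle)}\,d\nu(u)\le\mathbb E\log\int e^{\|u\|^2/4+2\langle u,v_K\rangle}\,d\nu(u). \tag{6}$$

Put $d\nu'=e^{\|u\|^2/4}d\nu$, $\mathcal F(a)=\log\int e^{a}d\nu'$ and $f_i(u)=\chi(\langle u,\phi_i\rangle)$. The measure $\nu'$ is finite with at most Gaussian tails, and $|f_i(u)|\le\|u\|\|\phi_i\|$. Finite second moments therefore make all the following expectations finite.

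Since $\sum_{i\in K}\mathbb Ef_i(u)\le\|u\|^2/4$, the left side of (6) is at most
$$\mathbb E\,\mathcal F\Big(\sum_{i\in K}(f_i-\mathbb Ef_i)\Big)\le\mathbb E\,\mathcal F\Big(2\sum_{i\in K}\epsilon_if_i\Big),$$
by symmetrization for the convex functional $\mathcal F$. For functions $a$ and $f$,
$$\mathcal F(a+f)+\mathcal F(a-f)=\log\iint e^{a(u)+a(u')}\cosh\big(f(u)-f(u')\big)\,d\nu'(u)\,d\nu'(u').$$
This can only increase when $f=2f_i$ is replaced by $2\langle\cdot,\phi_i\rangle$, because $\chi$ is 1-Lipschitz. Making that replacement for one index at a time proves (6).

*Step 2: two applications.* Fix $K$, and put $S=\sum_{i\in K}\xi_i\phi_i$ and $S'=\sum_{i\notin K}\xi_i\phi_i$. Let $\mathbb E_0$ average over $\xi\sim\mu_1^{\otimes N}$ with $\mathbf X$ fixed. Write $v=v_K$ and $v'=v_{K^c}$. Let $\gamma\sim N(0,I_k)$ be independent of everything else, and set $w=H(\gamma/\sqrt2+2v')$.

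Apply (6) first to $K^c$, conditionally on the covariates in $K$, and then to $K$, conditionally on $v'$:
$$\begin{aligned}
\mathbb E\log\mathbb E_0e^{S^\top HS'}
&\le\mathbb E\log\mathbb E_0e^{\|HS\|^2/4+2\langle HS,v'\rangle}\\
&=\mathbb E\log\mathbb E_\gamma\mathbb E_0e^{\langle w,S\rangle}\\
&\le\mathbb E\log\mathbb E_\gamma e^{\|w\|^2/4+2\langle w,v\rangle}.
\end{aligned}$$
The last exponent is at most
$$\tfrac14\|H\gamma\|^2+\sqrt2\langle\gamma,Hv\rangle+2\|Hv'\|^2+4\langle Hv',v\rangle .$$
The logarithm of the Gaussian integral of its first two terms is
$$-\tfrac12\log\det(I-H^2/2)+v^\top H(I-H^2/2)^{-1}Hv\le\tfrac12\|H\|_F^2+2\|Hv\|^2 .$$
The vectors $v$ and $v'$ are independent and centered, with covariances at most $I$. Hence
$$\mathbb E\log\mathbb E_0e^{S^\top HS'}\le5\|H\|_F^2 .$$

*Step 3: change of measure.* The variational formula for KL divergence, applied given $\mathbf X$, shows that under the actual law of $\xi$,
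$$\mathbb E\,S^\top HS'\le D(\xi\mid\mathbf X)+5\|H\|_F^2 .$$
Average over a uniform subset $K$. Each ordered pair $i\ne j$ appears with probability $1/4$. ∎

**Lemma B.4.** *Take a design, $\mathbf g$, $\Gamma$ and $L$ as in Theorem 1.*

*(i) There are i.i.d. source units $X_1,\dots,X_N$ and a vector $\xi$, 1-regular given $\mathbf X$, such that $D(\xi\mid\mathbf X)\le L$ and*
$$\frac2N\,\mathbb E\Big(\sum_i\xi_i\mathbf g(X_i)\Big)^{\otimes2}=\rho\Gamma+(1-\rho)I,$$
*where $1/35\le\rho\le1$ and $1-\rho\le7n^{-1/3}$.*

*(ii) There are i.i.d. source units $X_1,\dots,X_{2n}$ and a vector $\xi\in\mathbb Z^{2n-1}$, 2-regular given $\mathbf X$, such that $D(\xi\mid\mathbf X)\le2L+C\log n$ and*
$$\mathbb E\Big(\sum_{i<2n}\xi_i\big(\mathbf g(X_i)-\mathbf g(X_{2n})\big)\Big)^{\otimes2}=2n\Gamma .$$

**Proof.** (i) Let $a=\lceil2n^{2/3}\rceil$ and $N=2n+4a$. Draw the counts $(N_-,N_0,N_+)$ of $N$ independent $\mu_1$ labels. Let $\pi$ be the probability that $N_-\ge n/2$ and $N_+\ge n/2$.

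On that event, take $n$ source units labeled by the design, and add $N-n$ fresh units whose labels complete the counts. Otherwise use $N$ fresh units with the drawn counts. List the units with nonzero labels first, and then shuffle uniformly.

Before the shuffle, the covariates are i.i.d. and independent of the counts. After it, they are i.i.d. and independent of the support of $\xi$, which is a uniform subset. The joint law is also invariant under $\xi\mapsto-\xi$. Thus $\xi$ is 1-regular given $\mathbf X$.

If the design is replaced by CR, this construction gives i.i.d. $\mu_1$ labels independent of $\mathbf X$. Data processing therefore gives $D(\xi\mid\mathbf X)\le L$.

The fresh units contribute independent centered terms, so the second moment of the sum is $\pi n\Gamma+(N/2-\pi n)I$. This is the stated identity with $\rho=2\pi n/N$. Chebyshev's inequality gives $1-\pi\le3N/(8a^2)\le n^{-1/3}$. Also $2n/N\ge(1+6n^{-1/3})^{-1}$. Since $n\ge2$, both bounds on $\rho$ follow.

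(ii) Independently of the covariates, choose $R$ uniformly among the subsets of $\{1,\dots,2n\}$ of even size. Let $K_1$ consist of a uniform half of $R$ and a uniform half of $R^c$, and let $K_2=K_1\triangle R$. Both sets have size $n$.

Run the design independently on $K_1$ and $K_2$. Extend the assignments by zeros to vectors $\xi^1,\xi^2$, and put $\xi=\xi^1+\xi^2$.

Then $\xi\bmod2$ is the indicator of $R$, whose first $2n-1$ coordinates are uniform. Each unit belongs to $K_1$ and $K_2$ independently with probability $1/2$. By symmetry of the design, $\xi_i$ has law $\mu_2$ given $\mathbf X$. Symmetry also makes the two runs uncorrelated, so $\mathbb E(\sum_i\xi_i\mathbf g(X_i))^{\otimes2}=2n\Gamma$. Since $\sum_i\xi_i=0$, we may subtract $\mathbf g(X_{2n})$ from each term and drop the last coordinate.

To bound the divergence, use $\binom{j}{j/2}\ge2^j/(j+1)$ for even $j$. The pair $(K_1,K_2)$ has density at most $2(2n+1)^2$ relative to two independent uniform subsets. Given the pair, each assignment has expected divergence at most $L+\log(n+1)$ from independent fair signs. The chain rule and data processing finish the proof. ∎

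**Proof of Theorem 1.** Since $\mathcal B(g_j)=\Gamma_{jj}$, the first inequality is Hadamard's determinant inequality. For the second, rotate $\mathbf g$ so that $\Gamma$ is diagonal.

Apply Lemma B.3 to construction (i), with $\phi=\mathbf g/\sqrt N$. Here $\mathbb E\sum_i\xi_i^2\phi_i^{\otimes2}=I/2$, so the left side of that lemma equals $\frac\rho2\operatorname{tr}H(\Gamma-I)$. For a universal $C_1\ge1$, we obtain
$$\operatorname{tr}H(\Gamma-I)\le C_1(L+\|H\|_F^2).$$
Take $H$ diagonal, with entries $\operatorname{sign}(t_j-1)\min\{|t_j-1|,1\}/(2C_1)$. Absorbing the quadratic term gives
$$\sum_j\min\{(t_j-1)^2,|t_j-1|\}\le CL. \tag{7}$$
For $t\ge\frac12$ we have $\psi(t)\le2\min\{(t-1)^2,|t-1|\}$. So these eigenvalues contribute at most $CL$.

By (7), the number $k'$ of eigenvalues below $\frac12$ is at most $CL$. Suppose $k'\ge1$, and keep only the corresponding coordinates of $\mathbf g$. For these, $\psi(t_j)\le\log(1/t_j)$. It remains to prove
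$$\sum_{j\le k'}\log(1/t_j)\le C(k'+L). \tag{8}$$

Apply Lemma B.2 to construction (i). Since $\rho t_j+1-\rho\le8\max\{t_j,1/n\}^{1/3}$, it gives
$$\sum_{j\le k'}\log\frac1{\max\{t_j,1/n\}}\le C(k'+L).$$
If every $t_j\ge1/n$, this is (8). Otherwise it shows that $\log n\le C(k'+L)$.

In that case use construction (ii). Given $X_{2n}$, the vectors
$$\phi_i=\frac{\mathbf g(X_i)-\mathbf g(X_{2n})}{\sqrt{2n-1}},\qquad i<2n,$$
are i.i.d. with second moment at least $I/(2n-1)$. Apply Lemma B.2 conditionally on $X_{2n}$, and average using the convexity of $-\log\det$:
$$-\log\det\Big(\frac{2n}{2n-1}\Gamma\Big)\le C(k'+L+\log n)\le C(k'+L).$$
This proves (8). ∎

**Proof of Proposition 1.** Put $S=n^{-1/2}\sum_iZ_i\mathbf g(X_i)$. Almost surely, the sample covariance of $\mathbf g$ tends to $I$ and $\max_i\|\mathbf g(X_i)\|^2/n\to0$. Under these two conditions, the finite population central limit theorem (Li and Ding, 2017) says that the CR law of $S$ given $\mathbf X$ tends to $N(0,I)$. Its second moments also converge.

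Let $f$ be the density of $N(0,\Gamma_0)$ relative to $N(0,I)$, and let $f_R$ be $f$ clipped to $[1/R,R]$. Accept an assignment with probability $f_R(S)/R$. This design is symmetric. Its conditional covariance and divergence converge to those of the law with density proportional to $f_R$ relative to $N(0,I)$.

We may average these limits over $\mathbf X$. The divergence is bounded by $2\log R$, and the covariance is at most $2R^2$ times the sample covariance, which is uniformly integrable. As $R\to\infty$, dominated convergence takes the limits to $\Gamma_0$ and $\frac12\operatorname{tr}\psi(\Gamma_0)$. Let $R$ grow sufficiently slowly with $n$. ∎

**Proof of Corollary 1.** Apply Theorem 1 to $WX$ after centering and whitening. The ratio in the corollary is the largest eigenvalue $t$ of $\Gamma$. If $t\ge1$ there is nothing to prove. Otherwise $d\psi(t)\le CL$, because $\psi$ decreases on $(0,1]$. Now use $\psi(t)\ge(1-t)^2/2$ and $\psi(t)\ge-1-\log t$. ∎

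## C Proofs of Section 5.3

**Proof of Theorem 2(a).** Expand $\varphi(x)=\sum_j\sqrt{\lambda_j}\,g_j(x)e_j$ over the positive eigenvalues. The $e_j$ are orthonormal in $L^2(\Pi)$, and the $g_j$ are centered and orthonormal under the source. Then $\mathcal B_\Pi=\sum_j\lambda_j\mathcal B(g_j)$.

Theorem 1, applied to every finite subfamily, gives $\sum_j(1-\mathcal B(g_j))_+^2\le C^2L$. Hence at most $k$ indices have $\mathcal B(g_j)<1-C\sqrt{L/k}$. The eigenvalues at the remaining indices sum to at least $\Lambda_k$. ∎

For part (b) we use a variant of the rounding argument of Bárány and Grinberg (1981).

**Lemma C.1.** *Let $v_l=v_l'+v_l''$, $l\le m$, be vectors in a Hilbert space. Suppose the $v'_l$ lie in a subspace of dimension at most $k$, and the $v''_l$ are orthogonal to it. For $\eta\in(0,1]$,*
$$\min_{\sigma\in\{\pm1\}^m}\Big\|\sum_l\sigma_lv_l\Big\|^2\le(1+\eta)\sum_l\|v_l''\|^2+\Big(\frac{2k}\eta\sum_l\|v_l\|^4\Big)^{1/2}.$$

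**Proof.** On the polytope $\{y\in[-1,1]^m:\sum_ly_lv_l'=0\}$, minimize
$$q(y)=\Big\|\sum_ly_lv_l''\Big\|^2+(1+\eta)\sum_l(1-y_l^2)\|v_l''\|^2 .$$
Choose a minimizer for which $K=\{l:|y_l|<1\}$ is smallest. The directions $u$ supported on $K$ with $\sum_lu_lv'_l=0$ form a space of dimension at least $|K|-k$.

The quadratic part of $q$ is positive definite on this space. A negative direction would contradict minimality. Along a null direction $q$ would be constant, so we could move until another coordinate reached $\pm1$.

Consider the Gram matrix of the vectors $v_l''/\|v_l''\|$, $l\in K$, with $0/0=0$. The substitution $u_l\mapsto u_l\|v''_l\|$ shows that it has at least $|K|-k$ eigenvalues above $1+\eta$. Its trace is at most $|K|$, so $|K|\le k(1+\eta)/\eta\le2k/\eta$.

Draw independent signs with means $y_l$. The expected squared norm of the signed sum is at most $q(y)+\sum_{l\in K}\|v'_l\|^2$. Use $q(y)\le q(0)$ and Cauchy–Schwarz. ∎

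**Proof of Theorem 2(b).** Given $\mathbf X$, Averaged Target Balance minimizes the mean of $M_\Pi$ among laws with density at most $1/p$ relative to CR, because it puts the largest permitted mass on the smallest values. This is the truncation argument of Phan et al. As $\mathcal B_\Pi=\mathbb EM_\Pi$, it suffices to exhibit one such law that satisfies the bound.

Partition the units uniformly into $m$ groups of fixed even sizes $n_l\le2n/m$. Completely randomize within each group, obtaining $\mathbf Z^0$, and put
$$v_l=n^{-1/2}\sum_{i\in\text{group }l}Z_i^0\varphi(X_i).$$
Reverse the assignments of whole groups so as to minimize $M_\Pi=\|\sum_l\sigma_lv_l\|^2$. Each of the $2^m$ fixed choices of $\sigma$ yields a CR assignment. The selected assignment therefore has density at most $2^m\le1/p$.

Apply Lemma C.1 with the span of the top $k$ eigenvectors. Given the partition and $\mathbf Z^0$, each $v_l$ is a sum of independent centered vectors. Hence
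$$\mathbb E\sum_l\|v_l''\|^2=\Lambda_k,\qquad\mathbb E\sum_l\|v_l\|^4\le3\kappa^2\sum_l(n_l/n)^2\le6\kappa^2/m .$$
Jensen's inequality and $\sqrt{12}\le4$ complete the proof. ∎

## D Proofs of Section 5.4

Let $\Pi$ make $\delta$ and $\beta$ independent and uniform on their spheres, and put $g=W_\delta\,\beta^\top x$. Define $a_s=\sum_{j\ge s}r^{2j}/j!$. Implied constants in this section may depend on $r$ and $s$.

**Lemma D.1.** *As $d\to\infty$, $\Lambda_0\to e^{r^2}$. For fixed $s\ge1$,*
$$\Lambda_k\le a_s+o(1)\quad\text{if }k\ge\tbinom{d+s}{s},\qquad\Lambda_k\ge a_s-o(1)\quad\text{if }k\ll d^{s+1}.$$

**Proof.** Write $\delta=ru$ and $\beta=bu+\sqrt{1-b^2}\,v$, with $u,v$ orthonormal. In terms of Hermite polynomials,
$$W_\delta(x)=\sum_{j\ge0}\frac{r^j}{j!}\mathrm{He}_j(u^\top x).$$
The recurrence $z\,\mathrm{He}_j=\mathrm{He}_{j+1}+j\,\mathrm{He}_{j-1}$ shows that the degree-$j$ Hermite component of $g$ has squared norm
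$$\frac{r^{2j-2}}{j!}\big(b^2(j+r^2)^2+(1-b^2)j\big).$$
Let $\mathcal P_s$ be the space of polynomials of degree at most $s$, and let $g^>$ be the component of $g$ orthogonal to it. Since $\mathbb Eb^2=1/d$, summing over $j\ge1$ and over $j>s$ gives
$$\Lambda_0=e^{r^2}+O(1/d),\qquad\mathbb E_\Pi\|g^>\|^2=a_s+O(1/d).$$

By the variational characterization of principal components, $\Lambda_k$ is the minimum of $\mathbb E_\Pi\operatorname{dist}(g-\mathbb Eg,E)^2$ over subspaces $E\subset L^2(p_S)$ of dimension at most $k$. Taking $E=\mathcal P_s$ proves the upper bound.

For the lower bound, write $E+\mathcal P_s=\mathcal P_s\oplus E'$, where $E'\perp\mathcal P_s$ and $\dim E'\le k$. Let $\tilde g$ be an independent copy of $g$, with parameters $\tilde\delta,\tilde\beta$. Cauchy–Schwarz in the Hilbert–Schmidt norm bounds the mean squared projection of $g^>$ on $E'$ by $(k\,\mathbb E\langle g^>,\tilde g^>\rangle^2)^{1/2}$. Thus
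$$\Lambda_k\ge\mathbb E_\Pi\|g^>\|^2-\big(k\,\mathbb E\langle g^>,\tilde g^>\rangle^2\big)^{1/2}. \tag{9}$$

Put $e(z)=\sum_{j>s}z^j/j!$ and $z=\delta^\top\tilde\delta$. The Hermite expansion gives $\langle W_\delta^>,W_{\tilde\delta}^>\rangle=e(z)$ for all $\delta,\tilde\delta\in\mathbb R^d$. Since $g=\beta^\top\nabla_\delta W_\delta+(\beta^\top\delta)W_\delta$, differentiation yields
$$\begin{aligned}
\langle g^>,\tilde g^>\rangle={}&e''(z)(\beta^\top\tilde\delta)(\tilde\beta^\top\delta)+e(z)(\beta^\top\delta)(\tilde\beta^\top\tilde\delta)\\
&+e'(z)\big[\beta^\top\tilde\beta+(\beta^\top\delta)(\tilde\beta^\top\delta)+(\tilde\beta^\top\tilde\delta)(\beta^\top\tilde\delta)\big].
\end{aligned}$$
Let $\omega$ be the largest of $|\delta^\top\tilde\delta|$, $|\beta^\top\tilde\delta|$, $|\tilde\beta^\top\delta|$ and $|\beta^\top\tilde\beta|$. Every term above is $O(\omega^{s+1})$. Each of these four inner products is between independent uniform directions, so $\mathbb E\omega^{2s+2}=O(d^{-s-1})$. The last term of (9) therefore vanishes when $k\ll d^{s+1}$. ∎

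**Proof of Theorem 3.** We have $\mathbb Eg^4\le(\mathbb EW_\delta^8\;\mathbb E(\beta^\top X)^8)^{1/2}=O(1)$, uniformly in $\delta$ and $\beta$. By Jensen's inequality, $\kappa=O(1)$ for every distribution of $(\delta,\beta)$ on the two spheres. By rotation invariance, the denominator of $F(\delta)$ equals $\Lambda_0$ for every $\delta$, and so tends to $e^{r^2}$. When $\ell\to\infty$, the integer $m$ of Theorem 2(b) has the same order as $\ell$.

(a) Fix $\delta$ and average over $\beta$ only. The resulting covariance operator has rank at most $d$. Theorem 2(b), with $k=d$ and $\eta=1$, gives $F(\delta)=O(\sqrt{d/\ell})$, uniformly in $\delta$.

(b) Suppose $\ell\ll d^{s+1}$, and choose $k\ge1$ with $\ell\ll k\ll d^{s+1}$. Every design in $\mathcal D_p$ has $L\le\ell$. Theorem 2(a) and Lemma D.1 give, uniformly over these designs,
$$\sup_\delta F(\delta)\ge\mathcal B_\Pi/\Lambda_0\ge e^{-r^2}a_s-o(1). \tag{10}$$

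Now suppose $\ell\gg d^s$. Apply Theorem 2(b) with $k=\binom{d+s}s$ and $\eta=\sqrt{k/m}\to0$. It shows that Averaged Target Balance has $\mathcal B_\Pi\le a_s+o(1)$. Its criterion and the source law are both invariant under a common rotation of the covariates, so $F$ is constant on the sphere. Hence
$$\sup_\delta F(\delta)=\mathcal B_\Pi/\Lambda_0\le e^{-r^2}a_s+o(1). \tag{11}$$
Since $e^{-r^2}a_s=\mathbb P(\mathrm{Poisson}(r^2)\ge s)$, (10) and (11) prove (b).

(c) If $\log\ell/\log d\to\infty$, then (11) holds for every fixed $s$, and $a_s\to0$ as $s\to\infty$. Otherwise $\ell\le d^s$ along a subsequence, for some fixed $s\ge1$. Along it, (10) keeps the minimax fraction bounded away from zero. ∎
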